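\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\title{A Sharp Epoch-Length Threshold for Small-Step SVRG\\ in Low-Rank Semidefinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic variance reduced gradient (SVRG) method is often applied to semidefinite problems after the substitution $X=UU^T$. Minimizers then come in orbits of the orthogonal group. Zeng, Zha, Ma and Yao left open whether the original method, with the last inner iterate as its snapshot (Option I), converges to such an orbit. We show that, for a nondegenerate orbit and a small step size $\eta$, the answer is governed by a Lyapunov exponent $\lambda$ built from the component gradients at the solution. If $\lambda<0$, local linear convergence holds for every epoch length $m$. If $\lambda>0$, there is a threshold
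\[
m_c=\frac{\log(1/\eta)}{2\lambda\eta^2}.
\]
Local linear convergence holds for $m\le(1-\epsilon)m_c$. For $m\ge(1+\epsilon)m_c$, the probability of convergence to the orbit is zero from almost every initial point. This last statement assumes analytic losses and a spanning condition on the sampling noise, and it excludes an exponentially small set of step sizes. The exponent is never positive at rank two. At every rank $r\ge3$ it is positive for some least-squares problems of condition number one. For Gaussian matrix sensing in dimension at least $r+9$, with noise level $\sigma$ and equal nonzero eigenvalues, it tends to $\sigma^2(r-4)/8$ as the sample size grows. The semi-stochastic gradient used by Zeng et al.\ has no such threshold, so it removes an actual instability of SVRG.
\end{abstract}

\section{Introduction}

Matrix sensing, ordinal embedding and related tasks lead to the finite-sum problem
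\begin{equation}\label{eq:sdp}
\min_{X\in\mathbb{S}^p}\ f(X)=\frac1n\sum_{i=1}^nf_i(X)\quad\text{s.t.}\quad X\succeq0,
\end{equation}
where $\mathbb{S}^p$ is the space of symmetric $p\times p$ matrices. When a solution of rank $r$ is sought, it is usual to follow \citet{BM03} and solve
\begin{equation}\label{eq:bm}
\min_{U\in\R^{p\times r}}\ g(U)=\frac1n\sum_{i=1}^ng_i(U),\qquad g_i(U)=\tfrac12f_i(UU^T).
\end{equation}
Each $g_i$ is unchanged when $U$ is multiplied on the right by an orthogonal matrix. A minimizer $U^*$ therefore belongs to a whole orbit $\cM=\{U^*R:R\in O(r)\}$ of minimizers. Convergence to $\cM$ is called \emph{submanifold convergence}. Under restricted strong convexity (RSC), gradient descent has this property locally at a linear rate \citep{BKS16}. Stochastic gradient descent (SGD) with a fixed step $\eta$ is only guaranteed to reach distance $O(\sqrt\eta)$ \citep{ZMY19}.

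SVRG \citep{JZ13} is designed to remove this error floor. It computes a full gradient at a snapshot and then takes $m$ corrected stochastic steps. The next snapshot is the last iterate (Option I) or a random iterate (Option II). The customary tuning is a constant step size with $m$ proportional to $n$. Convex problems under Option I are treated by \citet{TMDQ16} and \citet{LWY26}. A strongly convex sum of nonconvex components also admits a step size independent of $m$ \citep{AY16}. Problem \eqref{eq:bm} is outside these results, because it is nonconvex and flat along $\cM$. The general nonconvex analyses do apply, but with single samples they take $\eta=O(m^{-2/3})$ \citep{RHSPS16,AH16}.

For \eqref{eq:bm}, we call the original method with Option I \emph{SVRG-I}. \citet{Ma18} studied its convergence to stationary points, and \citet{ZMY18} studied its Euclidean distance to a fixed factor. \citet{ZZMY21} pointed out that its submanifold convergence was open. They changed the inner loop, using a semi-stochastic gradient from \citet{WZG17}, and stated a linear rate for every $m$ for the resulting method, \emph{SVRG-SDP}. The two methods behaved almost identically in their experiments. This leaves two questions: does SVRG-I itself converge, and is the change needed?

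In this paper we show that SVRG-I can have a phase transition, and we locate it. We attach to the orbit a number $\lambda$, the \emph{orbit exponent}. For a nondegenerate orbit and small $\eta$, the results are as follows.
\begin{itemize}
\item SVRG-I converges locally at a linear rate if $\lambda\eta^2m$ stays below $\frac12\log(1/\eta)$ with a margin (Theorem~\ref{thm:conv}).
\item Above this threshold, and under a spanning condition on the noise, the orbit repels the iterates. For polynomial epoch lengths and typical error directions, an epoch drives a small error up towards the SGD level $\sqrt\eta$ (Theorem~\ref{thm:amp}). For any epoch length above the threshold, analytic losses and all but an exponentially small set of step sizes, convergence has probability zero from almost every initial point (Theorem~\ref{thm:fail}).
\item For Option II the threshold is twice as large (Corollary~\ref{cor:II}). SVRG-SDP has no threshold (Proposition~\ref{prop:fix}).
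\item The exponent can be positive exactly when $r\ge3$, even if every $f_i$ has identity Hessian (Proposition~\ref{prop:ex}).
\end{itemize}
In terms of the step size, the threshold is $\eta_c=\sqrt{\log m/(4\lambda m)}$. Table~\ref{tab} compares this with earlier conditions.

\begin{table}[t]
\centering\small
\caption{Step sizes for a long epoch of length $m$. The last two rows assume a nondegenerate orbit with $\lambda>0$. The last row also needs the hypotheses of Theorem~\ref{thm:fail}.}\label{tab}
\medskip
\begin{tabular}{lll}\toprule
Method & Step size & Conclusion\\\midrule
SVRG \citep{RHSPS16} & $\eta=O(m^{-2/3})$ & small gradient\\
SVRG-SDP \citep{ZZMY21} & $\eta\le\eta_0$ & local linear convergence\\
SVRG-I (this paper) & $\eta\le(1-\epsilon)\eta_c$ & local linear convergence\\
SVRG-I (this paper) & $(1+\epsilon)\eta_c\le\eta\le\eta_0$ & no convergence, almost surely\\\bottomrule
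\end{tabular}
\end{table}

The mechanism is simple to describe. The noise in SVRG-I is proportional to the displacement from the snapshot. The objective controls the part of this displacement normal to $\cM$, but nothing controls the tangential part. That part performs a multiplicative random walk and, if $\lambda>0$, grows like $e^{\lambda\eta^2t}$. In the last $O(1/\eta)$ steps it creates a normal error that is smaller by a factor $\sqrt\eta$. An epoch thus multiplies the distance to $\cM$ by roughly $\sqrt\eta\,e^{\lambda\eta^2m}$.

A mean-square analysis cannot locate the threshold. To first order the tangential displacement is a martingale, so its second moment grows even when $\lambda<0$. We work with small positive and negative moments instead. This follows the theory of linear stochastic equations \citep{Kh67,BS88}. The time scale $\eta^{-2}$ for motion along a manifold of minimizers is known for SGD \citep{Ka91,LWA22}, and \citet{CE24} describe the stability of interpolating SGD by a Lyapunov exponent. Their exponent concerns directions transverse to the minimizers. Ours concerns the flat directions and acts on the error only through the snapshot. A further difficulty is that a rare sequence of samples may cancel the error almost exactly. We control this by viewing the determinant of the linearized epoch as a polynomial in $\eta$.

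Section~\ref{sec:alg} describes the methods and Section~\ref{sec:theory} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove them. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. Supporting proofs are in the appendices.

For matrices, $\|\cdot\|$ is the Frobenius norm. We write $\E_i$ for the average over $i$, $\E_t$ for expectation given the history before inner step $t$, and $\E[Y;\cA]$ for $\E[Y1_\cA]$. Also $y_\pm=\max\{\pm y,0\}$. Positive constants $c,C$, and those hidden in $O(\cdot)$, may depend on the problem and on the parameters fixed in a statement. They never depend on $\eta$, $m$ or the iterates.

\section{Stochastic Variance Reduced Gradient Schemes for SDP}\label{sec:alg}

\subsection{SVRG-I: Algorithm \ref{alg}}

Note that $\nabla g_i(U)=\nabla f_i(UU^T)U$. Algorithm~\ref{alg} is the method of \citet{JZ13} applied to \eqref{eq:bm}. Option II replaces its last assignment by $\tilde U^{k+1}=U^M$, with $M$ uniform on $\{1,\dots,m\}$ and independent of everything else.

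\begin{algorithm}[h]
\caption{SVRG-I}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters}: epoch length $m$, step size $\eta$, initial point $\tilde U^0\in\R^{p\times r}$.
\FOR{$k=0,1,\dots$}
\STATE $U^0=\tilde U^k$
\FOR{$t=0,\dots,m-1$}
\STATE Draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past
\STATE $U^{t+1}=U^t-\eta\big[\nabla g_{i_t}(U^t)-\big(\nabla g_{i_t}(\tilde U^k)-\nabla g(\tilde U^k)\big)\big]$
\ENDFOR
\STATE $\tilde U^{k+1}=U^m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Corrections That Rotate with the Iterate}

Let $\tilde X^k=\tilde U^k(\tilde U^k)^T$. The correction in Algorithm~\ref{alg} equals $(\nabla f_{i_t}(\tilde X^k)-\nabla f(\tilde X^k))\tilde U^k$. We compare it with two variants.
\begin{enumerate}
\item[(a)] \emph{SVRG-SDP} \citep{WZG17,ZZMY21} replaces the last factor $\tilde U^k$ by $U^t$.
\item[(b)] \emph{Aligned SVRG} replaces it by $\tilde U^kO_t$, where $O_t\in O(r)$ minimizes $\|U^t-\tilde U^kO_t\|$. This alignment was used by \citet{Sh16} for principal component analysis. It needs only the $p\times r$ snapshot gradient and $O(pr^2)$ extra operations per step.
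\end{enumerate}

\section{Convergence Theory of SVRG-I}\label{sec:theory}

\subsection{Assumptions and the Orbit Exponent}

Let $2\le r<p$. Fix a local minimizer $U^*$ of $g$ with rank $r$, and put $X^*=U^*U^{*T}$. The tangent and normal spaces of $\cM$ at $U^*$ are
\[
V=\{U^*\Omega:\Omega^T=-\Omega\},\qquad N=V^\perp=\{x:U^{*T}x\text{ is symmetric}\}.
\]
Let $P_V$, $P_N$ and $P_0$ be the orthogonal projections onto $V$, $N$ and $N_0=\{x\in N:\langle x,U^*\rangle=0\}$. Put
\[
H=\nabla^2g(U^*),\qquad b_i=\nabla g_i(U^*)\in N,\qquad K_i=\nabla^2g_i(U^*)-H .
\]
Both $b_i$ and $K_i$ average to zero. Differentiating $\nabla g_i(UR)=\nabla g_i(U)R$ in $R$ gives
\begin{equation}\label{eq:equiv}
HV=\{0\},\qquad K_i[U^*\Omega]=b_i\Omega .
\end{equation}
We measure the error by $\delta_k=\min_{R\in O(r)}\|\tilde U^k-U^*R\|$.

\begin{assumption}\label{as:1}
Each $f_i$ is of class $C^3$, and $\langle x,Hx\rangle\ge\mu_0\|x\|^2$ on $N$ for some $\mu_0>0$.
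\end{assumption}

The second condition holds if $X^*$ solves \eqref{eq:sdp} and $f$ satisfies rank-$r$ RSC, with any condition number. Indeed, $f(UU^T)-f(X^*)\ge c\|UU^T-X^*\|^2$ in that case, and $\|UU^T-X^*\|^2\ge2(\sqrt2-1)\sigma_r(X^*)\operatorname{dist}(U,\cM)^2$ by \citet[Lemma 5.4]{Tu16}.

Define $A_i:V\to V$ by $A_i[U^*\Omega]=P_V(b_i\Omega)$, so that $A_i=P_VK_i|_V$. For independent Brownian motions $B^1,\dots,B^n$, consider the It\^o equation and its top Lyapunov exponent,
\begin{equation}\label{eq:lambda}
d\Phi_t=\frac1{\sqrt n}\sum_{i=1}^nA_i\Phi_t\,dB^i_t,\quad\Phi_0=I,\qquad
\lambda=\lim_{t\to\infty}\frac1t\,\E\log\|\Phi_t\| .
\end{equation}
The limit exists by subadditivity. We call $\lambda$ the \emph{orbit exponent}. When $\lambda>0$ we write $m_c=\log(1/\eta)/(2\lambda\eta^2)$.

The negative results also require the noise to reach enough directions.

\begin{assumption}\label{as:2}
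(a) The gradients $b_1,\dots,b_n$ span $N$. (b) For every nonzero $w\in\R^{p\times r}$, the matrices $P_NK_1w,\dots,P_NK_nw$ span a space of dimension at least $9$.
\end{assumption}

Section~\ref{sec:ex} verifies this in two models. We have not tried to optimize the number $9$.

\subsection{Local Linear Submanifold Convergence below the Threshold}

\begin{theorem}[Local linear convergence]\label{thm:conv}
Let Assumption~\ref{as:1} hold and let $\lambda'>\lambda$. There are $s\in(0,1)$ and $\eta_0,c,C>0$ with the following property. Suppose that $\eta\le\eta_0$, $m\ge1$ and
\[
\lambda'\eta^2m\le\tfrac12\log(1/\eta).
\]
Then, for every $\tilde U^0$, there is an event $\cA$ such that SVRG-I satisfies, for all $k$,
\[
\E[\delta_k^s;\cA]\le\big(1-c\min\{1,\eta m\}\big)^k\delta_0^s,\qquad
\PP(\cA^c)\le C\,\frac{(1+\eta^2m)\,e^{s\lambda'_+\eta^2m}}{\min\{1,\eta m\}}\,\delta_0^s .
\]
\end{theorem}

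By the Borel--Cantelli lemma, $\delta_k\to0$ at a linear rate almost surely on $\cA$. Also $\PP(\cA)\to1$ as $\delta_0\to0$. This is what we mean by local linear convergence. If $\lambda<0$, we may take $\lambda'=0$, and every $m$ is allowed. If $\lambda>0$, the theorem covers $m\le(1-\epsilon)m_c$. For $\eta^{-1}\le m\le\eta^{-2}$ the bound on $\PP(\cA^c)$ is $C\delta_0^s$, so the initial ball does not shrink with $\eta$.

\subsection{Failure of Convergence above the Threshold}

Every $U$ near $\cM$ has a unique representation $U=(U^*+x)R$ with $R\in O(r)$, $x\in N$ and $\|x\|=\operatorname{dist}(U,\cM)$. We call $U$, or $x$, \emph{$a$-nonradial} if $\|P_0x\|\ge a\|x\|$. For small $a$ this excludes only errors that are nearly a rescaling of $U^*$.

\begin{theorem}[Amplification in one epoch]\label{thm:amp}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and fix $0<\lambda'<\lambda$, $q\in(0,1)$ and $K>2$. For each sufficiently small $a>0$ there are $c,\eta_0>0$ with the following property. Suppose that $\eta\le\eta_0$, $\eta^{-2}\le m\le\eta^{-K}$, and $\tilde U^k$ is $a$-nonradial with $0<\delta_k\le c$. Then, with conditional probability at least $1-q$, $\tilde U^{k+1}$ is $a$-nonradial and
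\[
c\sqrt\eta\,\min\big\{1,\ \delta_k\,e^{\lambda'\eta^2m}\big\}\ \le\ \delta_{k+1}\ \le\ \sqrt\eta/c .
\]
\end{theorem}

For $m\ge(1+\epsilon)m_c$, such an epoch either multiplies the error by a positive power of $1/\eta$ or leaves it at order $\sqrt\eta$. The next theorem is global in the initial point and has no upper limit on $m$.

\begin{theorem}[Almost sure failure]\label{thm:fail}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\lambda>0$, and let $\epsilon>0$. There are $\eta_0>0$ and sets $\mathcal B_m\subset(0,1]$, with Lebesgue measure
\[
|\mathcal B_m\cap(0,h]|\le4\exp(-h^{-1/8})\qquad(m\ge1,\ 0<h\le1),
\]
such that the following hold whenever $\eta\le\eta_0$, $m\ge(1+\epsilon)m_c$ and $\eta\notin\mathcal B_m$.
\begin{enumerate}
\item[(a)] For every $\tilde U^0$, $\ \PP(\delta_k\to0\text{ and }\delta_k>0\text{ for all }k)=0$.
\item[(b)] If the $f_i$ are real analytic, then $\PP(\delta_k\to0)=0$ for almost every $\tilde U^0$.
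\end{enumerate}
\end{theorem}

\begin{corollary}[Option II]\label{cor:II}
Let Assumption~\ref{as:1} hold with $\lambda>0$, fix $\epsilon>0$, and let $\eta$ be sufficiently small. With Option II, local linear convergence holds for $m\le(2-\epsilon)m_c$. Under Assumption~\ref{as:2}, Theorem~\ref{thm:fail} holds for Option II with the condition $m\ge(2+\epsilon)m_c$.
\end{corollary}

\begin{remark}[Batch size and epoch length]
Drawing mini-batches of fixed size $b$ with replacement is the same as sampling from $n^b$ averaged components. This preserves both assumptions and divides $\lambda$ by $b$, so it multiplies $m_c$ by $b$. Repeating every component equally often leaves the algorithm unchanged, so failure also occurs with $m=n$. The theorems restrict the admissible pairs $(\eta,m)$. They are not lower bounds on the cost of a well-tuned method, since shorter epochs restore convergence.
\end{remark}

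\subsection{Convergence for Every Epoch Length}

\begin{proposition}\label{prop:fix}
Let Assumption~\ref{as:1} hold. Consider SVRG-SDP, aligned SVRG, or SVRG-I in the case that all $b_i=0$. There are $\eta_0,C>0$ such that, for all $\eta\le\eta_0$, $m\ge1$ and $\tilde U^0$, some event $\cA$ satisfies
\[
\E[\delta_k^2;\cA]\le\big(\beta^m+C\eta(1-\beta^m)\big)^k\delta_0^2,\qquad
\PP(\cA^c)\le C\,\frac{1+\eta^2m}{\min\{1,\eta m\}}\,\delta_0^2,
\]
for all $k$, where $\beta=1-\eta\mu_0$.
\end{proposition}

For SVRG-SDP this is a version of the local theorem of \citet{ZZMY21}, included for comparison. We give a separate proof because theirs uses the statement that the column space of every $U$ near $\cM$ contains that of $X^*$, which need not hold. The case $b_i=0$ shows why noiseless matrix sensing does not exhibit the instability.

\section{A Second-Order Drift Lemma and Proof of Theorem \ref{thm:conv}}\label{sec:proof1}

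Consider one epoch. The algorithm commutes with right multiplication by $O(r)$, so we may write the snapshot as $U^*+e$ with $e\in N$ and $\delta=\|e\|>0$. (If $\delta=0$, the iterates do not move.) Fix a small constant $\rho>0$ such that the coordinates $(x,R)$ are smooth for $\|x\|\le2\rho$. Write
\[
U^t=(U^*+x_t)R_t,\qquad z_t=\|R_t-I\|+\delta,\qquad u_t=z_t+\|x_t\| .
\]
Given $e$, the pair $(x_t,R_t)$ is a Markov chain. An epoch starts at $(e,I)$, but we also allow other starting states. We work in the tube $\|x_t\|\le\rho$, with $\delta\le\rho$.

With $h_i=g_i-g$, we have $U^{t+1}R_t^T=U^*+x_t-\eta(\nabla g(U^*+x_t)+\xi_t)$, where
\begin{equation}\label{eq:xi}
\xi_t=\nabla h_{i_t}(U^*+x_t)-\nabla h_{i_t}(U^*+e)R_t^T,\qquad\E_t\xi_t=0,\qquad\|\xi_t\|\le Cu_t .
\end{equation}
Define the skew matrix $\omega(Y)$ by $P_VY=U^*\omega(Y)$. At $U^*+x_t$, the derivative of the coordinate map is $(P_N,\omega)+O(\|x_t\|)$. Moreover $\nabla g(U^*+x_t)=Hx_t+O(\|x_t\|^2)$, and $Hx_t\in N$. Let $O^\circ$ denote a bounded term with conditional mean zero. Taylor's formula gives
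\begin{align}
x_{t+1}&=(I-\eta H)x_t-\eta P_N\xi_t+O^\circ(\eta\|x_t\|u_t)+O(\eta\|x_t\|^2+\eta^2u_t^2),\label{eq:x}\\
R_{t+1}R_t^T&=I-\eta\,\omega(\xi_t)+O^\circ(\eta\|x_t\|u_t)+O(\eta\|x_t\|^2+\eta^2u_t^2).\label{eq:R}
\end{align}
For small $\rho$ and $\eta$, squaring \eqref{eq:x} yields
\begin{equation}\label{eq:ms}
\E_t\|x_{t+1}\|^2\le\beta\|x_t\|^2+C\eta^2z_t^2,\qquad\beta=1-\eta\mu_0 .
\end{equation}
Likewise $\E_t\|R_{t+1}-I\|^2\le\|R_t-I\|^2+C\eta\|x_t\|^2+C\eta^2u_t^2$. Hence, for a large constant $C_1$, the quantity $\|R_t-I\|^2+\delta^2+C_1\|x_t\|^2$ grows in conditional mean by a factor at most $1+C\eta^2$ per step. Restricting expectations to paths that stay in the tube, we obtain
\begin{equation}\label{eq:short}
\E u_t^2\le Cu_0^2,\qquad\E\|x_t\|^2\le\beta^t\|x_0\|^2+C\eta(1-\beta^t)u_0^2\qquad(t\le\eta^{-2}).
\end{equation}

When $u_t$ is small, put $v_t=U^*\log R_t\in V$ and $w_t=v_t+x_t-e$. By \eqref{eq:equiv} and \eqref{eq:xi}, $\xi_t=K_{i_t}w_t+O^\circ(u_t^2)$. Therefore
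\begin{equation}\label{eq:vx}
(v_{t+1}+x_{t+1})-(v_t+x_t)=-\eta Hx_t-\eta K_{i_t}w_t+O^\circ(\eta u_t^2)+O(\eta\|x_t\|^2+\eta^2u_t^2).
\end{equation}

\begin{lemma}[Second-order drift lemma]\label{lem:drift}
Let $u_t$ be below a small constant, and put $\theta=\|x_t\|/u_t$. Let $\Lambda$ be a $C^3$ function of $v+x$ with $\|D^j\Lambda\|\le Cu_t^{-j}$, $j=1,2,3$, along every possible step. Its increment $\Delta\Lambda$ satisfies
\[
\E_t\Delta\Lambda=-\eta D\Lambda[Hx_t]+\frac{\eta^2}2\E_iD^2\Lambda[K_iw_t,K_iw_t]+O\big(\eta u_t\theta^2+\eta^2(u_t+\theta+\eta)\big),
\]
and $\E_te^{s\Delta\Lambda}\le1+s\,\E_t\Delta\Lambda+Cs^2\eta^2$ for $|s|\le1$.
\end{lemma}

\begin{proof}
Expand $\Lambda$ to second order along \eqref{eq:vx}. The mean step is $-\eta Hx_t+O(\eta\|x_t\|^2+\eta^2u_t^2)$, which gives the first-order term. The step itself is $-\eta K_{i_t}w_t+O(\eta u_t(\theta+u_t))$, which gives the second-order term. The step has size $O(\eta u_t)$, so the Taylor remainder is $O(\eta^3)$ and $|\Delta\Lambda|\le C\eta$. The last bound implies the exponential estimate.
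\end{proof}

The generator associated with \eqref{eq:lambda} is $\cL\psi(v)=\frac12\E_iD^2\psi(v)[A_iv,A_iv]$. We call a smooth function $\psi$ on $V\setminus\{0\}$ \emph{logarithmic} if $\psi(tv)=\psi(v)+\log t$ for $t>0$.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Choose $\lambda''\in(\lambda,\lambda')$ with $\lambda''\ne0$. Lemma~\ref{lem:psi}(b) in Appendix~A gives a logarithmic $\psi$ with $\max\cL\psi<\lambda''$. For $\gamma\in(0,1)$ set
\[
\Lambda=\tfrac14\log\Big(e^{4\psi(v)}+\gamma(\|v\|^2+\delta^2)\|x\|^2+\|x\|^4+\delta^4\Big).
\]
We extend $e^{4\psi}$ by zero at the origin. The expression in brackets is then $C^3$, homogeneous of degree four in $(v,x,e)$, and positive away from the origin. Thus $\Lambda=\log u+O(1)$, and Lemma~\ref{lem:drift} applies uniformly in $\gamma$.

Direct differentiation gives $D\Lambda[Hx]\ge c\gamma\theta^2$. The function $\frac12\E_iD^2\Lambda[K_iw,K_iw]$ is homogeneous of degree zero and Lipschitz on the unit sphere. At $x=e=0$ it equals $\cL\psi(v)+O(\gamma)$. So, for $u_t\le\rho_1$,
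\[
\E_t\Delta\Lambda\le-(c\gamma-C\rho_1)\eta\theta^2+\eta^2\big[\max\cL\psi+C(\gamma+\theta+\delta/u_t+\rho_1+\eta)\big].
\]
Use $C\eta^2\theta\le\frac12c\gamma\eta\theta^2+C'\eta^3/\gamma$. Choose $\gamma$, $\rho_1$, $s$ and $\eta_0$ small, in that order. Since $u_t^s\,\delta/u_t\le\delta^s$, the process $W_t=e^{s\Lambda_t}\asymp u_t^s$ satisfies
\[
\E_tW_{t+1}\le(1+s\lambda''\eta^2)W_t+C\eta^2\delta^s\qquad\text{for }t<T:=\min\{t:u_t>\rho_1\}.
\]
Iterate this for $W_t1_{T>t}$ and for $W_{\min\{t,T\}}$. This gives
\begin{equation}\label{eq:up}
\E[u_t^s;T>t]\le Ce^{s\lambda''_+\eta^2t}\delta^s,\qquad
\PP(T\le m)\le C(1+\eta^2m)e^{s\lambda''_+\eta^2m}\delta^s .
\end{equation}
If $2\delta>\rho_1$ we set $T=0$, and both bounds are trivial.

For $1\le t\le\eta^{-2}$, apply \eqref{eq:short} and Jensen's inequality. For $t>\eta^{-2}$, apply them to the last $\lfloor\eta^{-2}\rfloor$ steps and then use \eqref{eq:up}. The result is
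\begin{equation}\label{eq:rate}
\E[\|x_t\|^s;T>t]\le(\varrho_t\delta)^s,\qquad
\varrho_t=\begin{cases}1-c\min\{1,\eta t\},&t\le\eta^{-2},\\ C\sqrt\eta\,e^{\lambda''_+\eta^2t},&t>\eta^{-2}.\end{cases}
\end{equation}
In the second case, the hypothesis on $m$ and $\lambda''<\lambda'$ give $\varrho_m\le C\eta^c\le\frac12$.

Let $\cA_k$ be the event that $T>m$ in each of the first $k$ epochs, and let $\cA=\bigcap_k\cA_k$. Then $\E[\delta_k^s;\cA_k]\le\varrho_m^{sk}\delta_0^s$. Summing the second bound in \eqref{eq:up} over the epochs gives the bound on $\PP(\cA^c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}]
In each case the gradient estimate is unbiased and its noise is $O(\|x_t\|+\delta)$. For SVRG-SDP this follows from $\|U^t(U^t)^T-\tilde X^k\|\le C(\|x_t\|+\delta)$. For aligned SVRG the noise is $\nabla h_{i_t}(U^t)-\nabla h_{i_t}(\tilde U^kO_t)$, and $\|U^t-\tilde U^kO_t\|\le\|x_t\|+\delta$. When all $b_i=0$ it follows from \eqref{eq:xi}.

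Hence \eqref{eq:ms} holds with $\delta$ in place of $z_t$. If $T$ is the exit time from the tube, then
\[
\E[\|x_m\|^2;T>m]\le\big(\beta^m+C\eta(1-\beta^m)\big)\delta^2,\qquad\rho^2\,\PP(T\le m)\le(1+C\eta^2m)\delta^2 .
\]
Combine the epochs as in the preceding proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:amp} and \ref{thm:fail}}\label{sec:proof2}

In this section Assumptions~\ref{as:1} and~\ref{as:2} hold, and $\eta$ and $\delta$ are below sufficiently small constants. Call a state \emph{tame} if $\|x\|\le\min\{z,\rho/2\}$, and \emph{thin} if $\|x\|\le\eta^{0.4}z$. Thin states are tame. Put $\ell=\lceil\eta^{-1}\log^2(1/\eta)\rceil$. The next three lemmas are proved in Appendix~B.

\begin{lemma}[The normal part stays small]\label{lem:thin}
Fix $K$ and start from a tame state. With probability at least $1-\eta^K$, we have $\|x_t\|\le\min\{2z_t,\rho\}$ for all $t\le\eta^{-K}$, and the state is thin for all $\ell\le t\le\eta^{-K}$.
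\end{lemma}

\begin{lemma}[The tangential part grows]\label{lem:grow}
Fix $a>0$ and $0<\lambda'<\lambda$. Let $e$ be $a$-nonradial and start from a tame state. Let $T$ be the first time that $\|x_t\|>\min\{2z_t,\rho\}$. For a constant $s>0$ and all $t$,
\[
\E[z_t^{-s};T>t]\le Ce^{-s\lambda'\eta^2t}z_0^{-s}+C .
\]
\end{lemma}

\begin{lemma}[The last steps]\label{lem:last}
Fix $q>0$. For all sufficiently small $a>0$, and then all sufficiently small $\eta$, the following holds from every thin state. With probability at least $1-q$,
\[
\sqrt{a\eta}\,z_0\le\|P_0x_\ell\|\le\|x_\ell\|\le\sqrt{\eta/a}\;z_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
An epoch starts from a tame state with $z_0=\delta_k$. Apply Lemmas~\ref{lem:thin} and~\ref{lem:grow} and Markov's inequality, noting that $\eta^2\ell\to0$. With probability at least $1-q/2$, the state at time $m-\ell$ is thin and $z_{m-\ell}\ge c\min\{1,\delta_ke^{\lambda'\eta^2m}\}$. Also $z_{m-\ell}\le C$. Now apply Lemma~\ref{lem:last}, with $q/2$, to the last $\ell$ steps.
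\end{proof}

Theorem~\ref{thm:fail} requires a bound on the expected logarithm of the error, so rare events can no longer be discarded. We use the linearization of \eqref{eq:vx},
\begin{equation}\label{eq:lin}
v_{t+1}=v_t-\eta P_VK_{i_t}w_t,\qquad x_{t+1}=(I-\eta H)x_t-\eta P_NK_{i_t}w_t,
\end{equation}
with $z_t=\|\omega(v_t)\|+\|e\|$. The estimates \eqref{eq:ms} and \eqref{eq:short} and the three lemmas hold for \eqref{eq:lin} by the same proofs, with the nonlinear remainders absent. All restrictions involving $\rho$ or the size of $\delta$ then disappear, and so does the final $+C$ in Lemma~\ref{lem:grow}. Every step satisfies
\begin{equation}\label{eq:crude}
|\log u_{t+1}-\log u_t|\le C\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
We treat both options together. Let $M=m$ for Option I, and let $M$ be uniform on $\{1,\dots,m\}$ for Option II. Put $\Theta=\eta^2\E M$. The condition on $m$ lets us fix $0<\lambda'<\lambda''<\lambda$ such that
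\begin{equation}\label{eq:super}
\tfrac12\log(1/\eta)\le\lambda'\Theta .
\end{equation}
Start \eqref{eq:lin} at $v_0=0$, $x_0=e$, with $\|e\|=1$. Then $z_t\ge1$, and $x_M=Fe$ for a random linear map $F:N\to N$. Below, $o(\cdot)$ refers to $\eta\to0$ and is uniform in $m$ and $e$.

\medskip\noindent
\emph{Step 1: at each time $t\ge\ell$, the state is thin with probability at least $1-\eta^{10}$.}

We first show that a state which is not tame becomes tame within $L=\lfloor\eta^{-2}\rfloor$ steps with probability at least $c\eta^4$. Restart the clock at this state. We claim that $\E z_2\ge c\eta^2u_0$. This is clear if $\|e\|\ge u_0/4$. Otherwise $\|w_0\|\ge\|x_0\|-\|e\|\ge u_0/4$. Since the $K_i$ are centered, Lemma~\ref{lem:alg}(b) gives
\[
\E\|v_2\|^2\ge c\eta^2\E\|P_0w_1\|^2\ge c\eta^4u_0^2 .
\]
There are only $n^2$ equally likely outcomes, so the claim follows.

As $v_t$ is a martingale, $\E z_L\ge\E z_2$. By \eqref{eq:short}, $\E z_L^2\le Cu_0^2$. The Paley--Zygmund inequality gives $\PP(z_L\ge c\eta^2u_0)\ge c\eta^4$. While the state is not tame we have $z_t<\|x_t\|$, so \eqref{eq:ms} contracts $\|x_t\|^2$ by the factor $1-\eta\mu_0/2$. The probability that no state up to time $L$ is tame and $z_L\ge c\eta^2u_0$ is therefore at most $C\eta^{-4}e^{-c/\eta}$. This proves the recovery bound.

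Repeating it, a tame state is reached from anywhere within $\eta^{-7}$ steps, except with probability $e^{-c/\eta}$. For $t>\lceil2\eta^{-7}\rceil$, use this fact from time $t-\lceil2\eta^{-7}\rceil$, followed by Lemma~\ref{lem:thin} with $K=11$. For smaller $t$, use Lemma~\ref{lem:thin} from time zero.

\medskip\noindent
\emph{Step 2: if $e$ is $a$-nonradial, then $\E\log u_t\ge\lambda''\eta^2t-C(1+\eta^3t)$ for all $t$.}

Consider $j\le\lceil\eta^{-3}\rceil$ steps from a tame state, and put $Y=\log(u_j/u_0)-\lambda''\eta^2j$. Lemma~\ref{lem:grow}, used with $\lambda''$, gives
\[
\E[Y_-;T>j]\le s^{-1}\E[e^{-sY};T>j]\le C .
\]
Lemma~\ref{lem:thin} and \eqref{eq:crude} give $\E[Y_-;T\le j]\le C$. Divide $[0,t]$ into blocks of length $\lceil\eta^{-3}\rceil$, the last possibly shorter. By Step 1, each block starts at a tame state except with probability $\eta^{10}$. On that exceptional event it loses at most $C\eta^{-2}$, by \eqref{eq:crude}. Now sum over the blocks.

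\medskip\noindent
\emph{Step 3: $\PP(\|x_t\|<\eta)\le C\eta^{9/4}$ for all $t$ and all unit $e$.}

Put $j=\lfloor\eta^{-1/2}\rfloor$. In $j$ steps the state moves by at most $C\sqrt\eta\,u$, so the event is empty for $t\le j$. For $t>j$, condition on the state at time $t-j$ and drop its subscript. We have $\|x\|+\|w\|\ge cu$. If $\|x\|\ge cu/2$, the event is again empty. Otherwise $\|w\|\ge cu/2$, and
\[
x_t=x-j\eta Hx-\eta\sum_{l=t-j}^{t-1}P_NK_{i_l}w+O(j^2\eta^2u).
\]
So $\|x_t\|<\eta$ forces $\sum_lP_NK_{i_l}\hat w$, with $\hat w=w/\|w\|$, into a given ball of radius $C$.

By Assumption~\ref{as:2}(b), centering and compactness, there are indices $k_0,\dots,k_9$ such that the nine vectors $P_N(K_{k_l}-K_{k_0})\hat w$ have smallest singular value at least $c$. Condition on the positions and values of the draws outside these ten indices. Except with probability $e^{-cj}$, at least $cj$ draws remain. Their counts are uniform multinomial on ten cells, so each vector of counts has probability at most $Cj^{-9/2}$. At most $C$ such vectors put the sum in the ball.

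\medskip\noindent
\emph{Step 4: the exceptional step sizes.}

Let $d=\dim N$. For fixed $M$ and fixed indices, $\det F$ is a polynomial in $\eta$ of degree at most $dM$, and it equals $1$ at $\eta=0$. Write it as $\prod_l(1-\eta/\zeta_l)$. For $\eta\in(0,1]$ we have $|1-\eta/\zeta|\ge\frac12\min\{1,|\eta-\zeta|\}$, and hence
\[
\int_0^1\max\{1,|1-\eta/\zeta|^{-1/2}\}\,d\eta\le4 .
\]
Put $Z=(\log|\det F|)_-/(dM)$. The inequality of arithmetic and geometric means gives $\int_0^1\E e^{Z/2}\,d\eta\le4$. Define
\[
\mathcal B_m=\{\eta\in(0,1]:\E e^{Z/2}>\exp(\eta^{-1/8})\}.
\]
Markov's inequality gives the stated bound on its measure.

Let $\eta\notin\mathcal B_m$. Then every realization of $F$ is invertible, and $\E(Z-4\eta^{-1/8})_+\le2\exp(-\eta^{-1/8})$. Moreover $\|Fe\|\ge|\det F|/\|F\|^{d-1}$, and $\|F\|\le Ce^{C\eta m}$ by \eqref{eq:crude}. So $(\log\|Fe\|)_-\le Cm(1+Z)$. By Step 3,
\begin{equation}\label{eq:neg}
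\E\big(\log(\|Fe\|/\eta)\big)_-\le Cm\,\E[1+Z;\ \|Fe\|<\eta]\le Cm\eta^{17/8}=o(\Theta).
\end{equation}

\medskip\noindent
\emph{Step 5: positive logarithmic drift.}

Fix a small $q$ and take $a$ from Lemma~\ref{lem:last}. By \eqref{eq:super}, $\PP(M<\eta^{-2})\le1/\Theta=o(1)$. For every unit $e$, Step 1 and Lemma~\ref{lem:last} show that $Fe$ is $a$-nonradial with probability at least $1-2q$. For every unit $e$, \eqref{eq:super} and \eqref{eq:neg} also give
\[
\E\log\|Fe\|\ge\log\eta-o(\Theta)\ge-2\lambda\Theta .
\]
Now let $e$ be $a$-nonradial. Apply Lemma~\ref{lem:last} at time $M-\ell$, and then Steps 1 and 2:
\begin{align*}
\E\big(\log(\|Fe\|/\eta)\big)_+
&\ge(1-q)\,\E\big[\log z_{M-\ell}+\tfrac12\log(a/\eta);\ M\ge\eta^{-2},\text{ thin at }M-\ell\big]\\
&\ge(1-q)\big(\lambda''\Theta+\tfrac12\log(1/\eta)\big)-o(\Theta).
\end{align*}
Here $z\ge u/2$ at thin states, and \eqref{eq:crude} bounds the contribution of the other states to $\E\log u$. With \eqref{eq:super} and \eqref{eq:neg}, this gives
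\[
\E\log\|Fe\|\ge\big[(1-q)\lambda''-(1+q)\lambda'-o(1)\big]\Theta\ge\tfrac12(\lambda''-\lambda')\Theta
\]
for small $q$ and $\eta$. For independent copies $F_1,\dots,F_J$ and any unit $e$, it follows that
\[
\E\log\|F_J\cdots F_1e\|\ge-2\lambda\Theta+(J-1)\big[\tfrac12(1-2q)(\lambda''-\lambda')-4q\lambda\big]\Theta .
\]
Take $q$ small enough that the bracket is positive, and $J$ large enough that the right side is at least $2$.

\medskip\noindent
\emph{Step 6: the nonlinear iteration.}

Now fix $\eta$ and $m$. Near $\cM$, the normal coordinate of the snapshot is updated in each epoch by one of finitely many $C^1$ maps. These maps fix $0$, and their derivatives there are the invertible maps $F$. So there is $\bar\delta>0$ such that, when $0<\delta_k\le\bar\delta$, the increment $\log\delta_{k+J}-\log\delta_k$ is bounded and has conditional mean at least $1$. By the strong law for bounded martingale differences, the event that $0<\delta_k\le\bar\delta$ for all large $k$ has probability zero. This proves (a).

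For (b), each epoch map $\tilde U^k\mapsto\tilde U^{k+1}$ is analytic and fixes $\cM$ pointwise. Its Jacobian determinant at $U^*$ is therefore $\det F\ne0$. Its critical set is thus null, and preimages of null sets are null. There are countably many finite compositions of epoch maps, and $\cM$ is null. Hence almost every initial point can never land exactly on $\cM$, and (b) follows from (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:II}]
The negative part was proved above. For the positive part, use \eqref{eq:rate} with $\lambda''>\lambda$ close to $\lambda$. If $m\le(2-\epsilon)m_c$, the average of $\log\varrho_t$ over $\eta^{-2}<t\le m$, when this range is nonempty, is at most
\[
C-\tfrac12\log(1/\eta)+\tfrac12\lambda''\eta^2m<0 .
\]
The other terms are negative, so $\sum_{t=1}^m\log\varrho_t<0$. Hence $\frac1m\sum_t\varrho_t^{s'}<1$ for some $s'\in(0,s)$, which may depend on $\eta$ and $m$. By Jensen's inequality, \eqref{eq:rate} holds with $s'$ in place of $s$. The exit probability in \eqref{eq:up} is at most a multiple of $\delta^{s'}$. Combine the epochs as in the proof of Theorem~\ref{thm:conv}.
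\end{proof}

\section{Matrix Approximation and Matrix Sensing}\label{sec:ex}

The following proposition, proved in Appendix~C, shows that both signs of $\lambda$ occur in standard problems. We write $\tau(X)$ for the ratio of the largest to the smallest nonzero eigenvalue of $X$.

\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(a)] If $r=2$, then $\lambda=-\frac12\E_i\langle\nabla f_i(X^*),X^*\rangle^2/(\operatorname{tr}X^*)^2\le0$.
\item[(b)] Let $r\ge3$, $p\ge r+9$ and $\sigma>0$, and let $X^*$ be an orthogonal projector of rank $r$. Let $Y_1=X^*/\sqrt r,Y_2,\dots,Y_D$ be an orthonormal basis of $\mathbb S^p$. Let $S_i$ run through the $2D$ matrices $\pm\sigma\sqrt{D/8}\,Y_1$ and $\pm\sigma\sqrt D\,Y_j$, $j\ge2$. Then $f_i(X)=\frac12\|X-X^*+S_i\|^2$ satisfies Assumptions~\ref{as:1} and~\ref{as:2}, and
\[
\lambda=\frac{\sigma^2}{8r}\Big((r-2)^2-\frac12\Big)>0 .
\]
\item[(c)] Fix $p\ge r+9$, $\sigma>0$ and $X^\natural\succeq0$ of rank $r$. Let
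\[
f_i(X)=\tfrac12(y_i-\langle G_i,X\rangle)^2,\qquad y_i=\langle G_i,X^\natural\rangle+\sigma\varepsilon_i,
\]
with independent standard Gaussian $G_i\in\mathbb S^p$ and $\varepsilon_i\in\R$. Almost surely, for all large $n$, the global minimizers of \eqref{eq:bm} form one orbit, which satisfies Assumptions~\ref{as:1} and~\ref{as:2}. Its exponent converges to a limit
\[
\lambda_\infty\ge\sigma^2\Big(\frac r{8\tau(X^\natural)^2}-1\Big),\qquad\text{and}\qquad\lambda_\infty=\frac{\sigma^2(r-4)}8\quad\text{if }\tau(X^\natural)=1 .
\]
\end{enumerate}
\end{proposition}

In (b), every component has identity Hessian, $X^*$ is the unique solution of \eqref{eq:sdp}, and $\sigma$ may be arbitrarily small. Smoothness and strong convexity of the components therefore cannot give a guarantee for SVRG-I that holds for all small $\eta$ and all $m$.

In (c), take $\tau(X^\natural)=1$ and a fixed large $n$. For small steps, SVRG-I is locally convergent for every $m$ when $r\in\{2,3\}$. When $r\ge5$, its threshold is approximately $4\log(1/\eta)/((r-4)\sigma^2\eta^2)$.

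\section{Conclusion}\label{sec:concl}

For small steps and a nondegenerate orbit, the orbit exponent determines how long an epoch of the original SVRG method can be. A negative exponent imposes no limit. A positive exponent imposes the limit $m_c$, which is asymptotically exact under the hypotheses of Theorem~\ref{thm:fail}. The cause is a correction term that stays fixed while the iterate rotates. Both the semi-stochastic gradient and an alignment of the snapshot remove it.

Apart from the threshold itself, our constants are not explicit. When $\lambda=0$, Theorem~\ref{thm:conv} allows any fixed multiple of $\eta^{-2}\log(1/\eta)$, and we have not determined what happens for longer epochs in general.

\appendix
\section*{Appendix A. Preliminary Lemmas}

\begin{lemma}\label{lem:alg}
Under Assumption~\ref{as:2}:
\begin{enumerate}
\item[(a)] the $A_i$ have no common invariant subspace other than $\{0\}$ and $V$;
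\item[(b)] $\E_i\|P_VK_iw\|^2\ge c\|P_0w\|^2$ and $\E_i\|P_0K_iw\|^2\ge c\|w\|^2$ for all $w$;
\item[(c)] $\E_i\|P_0(b_iB)\|^2\ge c\|B\|^2$ for all $B\in\R^{r\times r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After rotating $U^*$, assume that $U^{*T}U^*=\operatorname{diag}(\nu_1,\dots,\nu_r)$ with $\nu_1\ge\dots\ge\nu_r$. Let $E_{jk}$ be the matrix units and put $\Omega_{jk}=E_{jk}-E_{kj}$. The matrices $U^*\Omega_{jk}$, $j<k$, form an orthogonal basis of $V$.

(a) The $A_i$ span all the maps $U^*\Omega\mapsto P_V(b\Omega)$ with $b\in N$. For $b=U^*\operatorname{diag}(d_1,\dots,d_r)$, this map is diagonal, with eigenvalues $(\nu_jd_j+\nu_kd_k)/(\nu_j+\nu_k)$. These are distinct for generic $d_j$. An invariant subspace is therefore spanned by basis elements. For distinct $j,k,l$, choose $b$ with $U^{*T}b=E_{kl}+E_{lk}$. Then $\langle U^*\Omega_{jl},b\,\Omega_{jk}\rangle=1$. So an invariant subspace containing one basis element contains them all.

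(b) Suppose that $P_VK_iw=0$ for all $i$. By \eqref{eq:equiv} and the symmetry of $K_i$, $w$ is orthogonal to $b\Omega$ for all $b\in N$ and all skew $\Omega$. Thus $w\Omega\in V$ for all skew $\Omega$. So $w=U^*B$, where $B\Omega_{jk}$ is skew for all $j\ne k$. This forces $B_{kj}=0$ and $B_{jj}=B_{kk}$. Hence $w\in\R U^*$ and $P_0w=0$, which proves the first inequality. The second holds because $N_0$ has codimension one in $N$, so Assumption~\ref{as:2}(b) prevents all the $P_0K_iw$ from vanishing when $w\ne0$.

(c) The space $N_1=\{Y:U^{*T}Y=0\}$ is nonzero and lies in $N_0$. Projection onto $N_1$ commutes with right multiplication by $B$, and the projections of the $b_i$ span $N_1$. So the quadratic form vanishes only at $B=0$.
\end{proof}

We use the following theorem of Furstenberg; see \citet{FK83} and \citet[Chapter 4]{BQ16}. Let $Q_1,Q_2,\dots$ be i.i.d.\ invertible matrices with $\E(\log\|Q_1^{\pm1}\|)_+<\infty$. Suppose that no nonzero proper subspace is almost surely invariant. Then $k^{-1}\E\log\|Q_k\cdots Q_1v\|$ converges to the top Lyapunov exponent, uniformly over unit vectors $v$.

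For $e\in N$, put $\cL_e\Psi(v)=\frac12\E_iD^2\Psi(v)[P_VK_i(v-e),P_VK_i(v-e)]$.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] Every logarithmic $\psi$ satisfies $\min\cL\psi\le\lambda\le\max\cL\psi$.
\item[(b)] For $\epsilon>0$ there is a logarithmic $\psi$ with $\cL\psi\le\lambda+\epsilon$. Under Assumption~\ref{as:2}, it can be chosen with $|\cL\psi-\lambda|\le\epsilon$.
\item[(c)] Let Assumption~\ref{as:2} hold, and fix $a>0$ and $0<\lambda''<\lambda$. There is a smooth $\Psi$ on $V$ with
\[
\Psi(v)=\log(1+\|v\|)+O(1),\qquad\|D^j\Psi(v)\|\le C(1+\|v\|)^{-j}\quad(j=1,2,3),
\]
such that $\cL_e\Psi\ge\lambda''$ on $V$ for every $a$-nonradial unit vector $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By It\^o's formula, $\psi(\Phi_tv)-\int_0^t\cL\psi(\Phi_{t'}v)\,dt'$ is a martingale with quadratic variation $O(t)$. Also $\psi=\log\|\cdot\|+O(1)$. Take the maximum over a basis of vectors $v$, take expectations, and divide by $t$.

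(b) For an integer $k$, set $\psi(v)=k^{-1}\int_0^k\E\log\|\Phi_tv\|\,dt$. All moments of $\Phi_t^{\pm1}$ are bounded on $[0,k]$, so $\psi$ is smooth away from zero, and it is logarithmic. The backward Kolmogorov equation gives
\[
\cL\psi(v)=k^{-1}\E\log(\|\Phi_kv\|/\|v\|).
\]
The upper bound follows for large $k$.

For the two-sided bound, suppose that a subspace $V'$ is almost surely invariant under $\Phi_1$, and let $v\in V'$. The component of $\Phi_tv$ orthogonal to $V'$ is a martingale that vanishes at time $1$. It therefore vanishes on $[0,1]$, and so does its quadratic variation. Letting $t\to0$ gives $A_iv\in V'$ for all $i$. By Lemma~\ref{lem:alg}(a), $V'$ is trivial, and Furstenberg's theorem applies.

(c) Take $\psi$ with $\min\cL\psi>\lambda''$. Choose $r_0$ large and $s>0$ small. Then, for all $\|v\|\ge r_0$ and all unit $e$, we have $\cL_e\psi\ge\lambda''$, and $\phi_1=-e^{-s\psi}$ satisfies
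\[
\cL_e\phi_1=e^{-s\psi}\big(s\cL_e\psi-O(s^2)\big)>0 .
\]
The function $\phi_1$ is negative and tends to zero at infinity. Write its maximum on $\|v\|=r_0$ as $-2\alpha$. Choose $r_1>r_0$ with $\phi_1>-\alpha/4$ on $\|v\|=r_1$, and set
\[
\phi_0(v)=-\alpha+\alpha\|v\|^2/(2r_1^2).
\]
Lemma~\ref{lem:alg}(b) gives $\cL_e\phi_0\ge c$ for $a$-nonradial unit $e$. We have $\phi_0-\phi_1\ge\alpha$ on the inner sphere and $\phi_1-\phi_0\ge\alpha/4$ on the outer sphere.

Let $\phi=\phi_0$ inside the inner sphere and $\phi=\phi_1$ outside the outer sphere. Between them put $\phi=\frac12(\phi_0+\phi_1+\chi(\phi_0-\phi_1))$, where $\chi$ is smooth and convex and $\chi(y)=|y|$ for $|y|\ge\alpha/8$. Then $\phi$ is smooth and bounded. Since $|\chi'|\le1$ and $\chi''\ge0$, we have $\cL_e\phi\ge\min\{\cL_e\phi_0,\cL_e\phi_1\}$ between the spheres. Thus $\cL_e\phi>0$ everywhere, and $\cL_e\phi\ge c$ for $\|v\|\le r_0$. Modify $\psi$ inside that ball to make it smooth, and add a large multiple of $\phi$. This is $\Psi$.
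\end{proof}

\section*{Appendix B. Proofs of the Key Lemmas}

\subsection*{B.1. Proof of Lemma \ref{lem:thin}}

Consider $2\ell$ steps from a tame state, stopped when $u_t>4z_0$ or $\|x_t\|>\rho$. The centered parts of the increments of $x_t$ and $R_t$ in \eqref{eq:x} and \eqref{eq:R} are $O(\eta z_0)$. By Azuma's inequality, all their partial sums have norm at most $\eta^{0.45}z_0$, except with probability smaller than any fixed power of $\eta$.

On this event, let $y_t$ be $x_t$ minus the sum of its centered increments. For small $\rho$, \eqref{eq:x} gives
\[
\|y_{t+1}\|\le(1-\eta\mu_0/2)\|y_t\|+C\eta^{1.45}z_0 .
\]
Iterating this, and then summing \eqref{eq:R}, we obtain
\begin{equation}\label{eq:window}
\|x_t\|\le(1-\eta\mu_0/2)^t\|x_0\|+C\eta^{0.45}z_0,\qquad\|R_t-R_0\|\le C\|x_0\|^2+C\eta^{0.45}z_0
\end{equation}
up to and including the stopping time. Since $\|x_0\|^2\le\rho z_0$, the second bound is at most $z_0/4$. So the process is not stopped, and $\|x_t\|\le\min\{2z_t,\rho\}$ throughout. By the choice of $\ell$, the state is thin for $\ell\le t\le2\ell$. Repeat the argument from times $\ell,2\ell,\dots$ and take a union bound. \qed

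\subsection*{B.2. Proof of Lemma \ref{lem:grow}}

Take $\Psi$ from Lemma~\ref{lem:psi}(c) with $\lambda''\in(\lambda',\lambda)$, and set
\[
\Lambda=\log\delta+\Psi(v/\delta)-\gamma\,\frac{\|x\|^2}{\|v\|^2+\delta^2}.
\]
Where $\|x\|\le3z$, we have $\Lambda=\log z+O(1)$, and the derivative bounds of Lemma~\ref{lem:drift} hold. There,
\[
-D\Lambda[Hx]\ge c\gamma\theta^2,\qquad\tfrac12\E_iD^2\Lambda[K_iw,K_iw]=\cL_{e/\delta}\Psi(v/\delta)+O(\gamma+\theta).
\]
So, for $t<T$ and small $u_t$,
\[
\E_t\Delta\Lambda\ge(c\gamma-Cu_t)\eta\theta^2+\eta^2\big[\lambda''-C(\gamma+\theta+u_t+\eta)\big].
\]
Absorb the term $\eta^2\theta$ as in the proof of Theorem~\ref{thm:conv}. Choosing $\gamma$, $\rho_1$, $s$ and $\eta$ small, in that order, gives
\[
\E_te^{-s\Delta\Lambda}\le1-s\lambda'\eta^2\qquad\text{if }t<T,\ \|R_t-I\|\le\rho_1,\ \delta\le\rho_1 .
\]
For the linear recursion no restriction involving $\rho_1$ is needed, and the proof is complete.

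In the nonlinear case let $W=\chi(R)e^{-s\Lambda}$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ for $\|R-I\|\le2\rho_1$ and to $0$ for $\|R-I\|\ge3\rho_1$. Where $\|R-I\|\ge\rho_1/2$, the function $W$ and its first two derivatives are bounded, and $D_xW=O(\|x\|)$. With \eqref{eq:x} and \eqref{eq:R}, we conclude that for all $t<T$,
\[
\E_tW_{t+1}\le(1-s\lambda'\eta^2)W_t+C(\eta\|x_t\|^2+\eta^2).
\]
Since $z_t\le C$, \eqref{eq:ms} gives $\E[\|x_t\|^2;T>t]\le\beta^t\rho^2+C\eta$. Hence $\E[W_t;T>t]\le e^{-s\lambda'\eta^2t}W_0+C$. Finally, $W_0\le Cz_0^{-s}$, and $z_t^{-s}\le C(W_t+1)$ for $t<T$. \qed

\subsection*{B.3. Proof of Lemma \ref{lem:last}}

Freeze the noise by setting $\xi^0_i=\nabla h_i(U^*)-\nabla h_i(U^*+e)R_0^T$. It is centered and $O(z_0)$. We claim that
\begin{equation}\label{eq:frozen}
\E_i\|P_0\xi_i^0\|^2\ge cz_0^2 .
\end{equation}
If $z_0$ is below a small constant, then $\xi_i^0=K_i(v_0-e)+O(z_0^2)$, and Lemma~\ref{lem:alg}(b) applies. Otherwise $\xi_i^0=b_i(I-R_0^T)+O(\delta)$, and Lemma~\ref{lem:alg}(c) applies for small $\delta$.

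By \eqref{eq:window}, with probability $1-o(1)$ we have $\|x_t\|+\|R_t-R_0\|\le C\eta^{0.4}z_0$ for all $t\le\ell$. Stop the process if this fails. Before then, $\xi_t-\xi^0_{i_t}=O^\circ(\eta^{0.4}z_0)$. Unrolling \eqref{eq:x} shows that $x_\ell$ differs from
\[
Y=-\eta\sum_{t=0}^{\ell-1}(I-\eta H)^{\ell-1-t}P_N\xi^0_{i_t}
\]
by a martingale sum of $L^2$ norm $O(\eta^{0.9}z_0)$ and a remainder $O(\eta^{0.8}z_0)$. Thus $\|x_\ell-Y\|/(\sqrt\eta z_0)\to0$ in probability, uniformly over thin states.

The summands of $Y$ are independent, centered and $O(\eta z_0)$, and $\E\|Y\|^2\le C\eta z_0^2$. By \eqref{eq:frozen}, some unit $y\in N_0$ has $\E_i\langle y,\xi^0_i\rangle^2\ge cz_0^2$. For $j\le c'/\eta$, the vector $(I-\eta H)^jy$ is within $Cc'$ of $y$. Taking $c'$ small shows that $\langle y,Y\rangle$ has variance at least $c\eta z_0^2$. The Berry--Esseen and Chebyshev inequalities give
\[
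\PP\big(|\langle y,Y\rangle|\le2\sqrt{a\eta}\,z_0\big)\le C(\sqrt a+\sqrt\eta),\qquad
\PP\big(\|Y\|\ge\tfrac12\sqrt{\eta/a}\,z_0\big)\le Ca .
\]
Choose $a$ small and then $\eta$ small. \qed

\section*{Appendix C. Proof of Proposition \ref{prop:ex}}

Write $S_i=\nabla f_i(X^*)$, so that $A_iv=P_V(S_iv)$. For unit $v\in V$,
\begin{equation}\label{eq:khas}
\cL\log\|v\|=\tfrac12\E_i\|A_iv\|^2-\E_i\langle v,A_iv\rangle^2 .
\end{equation}

(a) The space $V$ is one-dimensional, and $A_i$ is the scalar $\langle S_i,X^*\rangle/\operatorname{tr}X^*$. Apply \eqref{eq:khas} and Lemma~\ref{lem:psi}(a).

\medskip
For (b) and (c) we need one computation. Suppose that Assumption~\ref{as:2} holds and $U^{*T}U^*=\nu I$. Put $\hat S_i=U^{*T}S_iU^*/\nu$, and suppose that for some $\alpha>0$,
\[
\E_i\langle\hat S_i,Y\rangle^2=\sigma^2\Big(\|Y\|^2-\frac{1-\alpha}r(\operatorname{tr}Y)^2\Big)\qquad(Y\in\mathbb S^r).
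\]
Identify $V$ with the skew matrices. Then $A_i\Omega=\frac12(\hat S_i\Omega+\Omega\hat S_i)$, and
\[
\E_i\hat S_i\Omega\hat S_i=-\sigma^2\Big(\frac12+\frac{1-\alpha}r\Big)\Omega .
\]
Let $dQ_t=\frac1{2\sqrt n}\sum_i\hat S_iQ_t\,dB^i_t$ with $Q_0=I$. By It\^o's formula, $\Phi_t\Omega$ is a scalar multiple of $Q_t\Omega Q_t^T$. So $\Phi_t$ preserves rank two.

A unit skew matrix $\Omega$ of rank two has $\Omega\Omega^T=P/2$ for a projector $P$ of rank two. Hence
\[
\E_i\langle\Omega,A_i\Omega\rangle^2=\tfrac14\E_i\langle\hat S_i,P\rangle^2=\sigma^2\Big(\frac12-\frac{1-\alpha}r\Big).
\]
The part of $A_i\Omega$ orthogonal to $\Omega$ has squared norm $\frac14\|(I-P)\hat S_iP\|^2$, whose mean is $\sigma^2(r-2)/4$. Thus \eqref{eq:khas} is constant on matrices of rank two. By Furstenberg's theorem, as applied in Lemma~\ref{lem:psi}(b), every starting vector grows at rate $\lambda$. So this constant is $\lambda$:
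\begin{equation}\label{eq:iso}
\lambda=\sigma^2\Big(\frac{r-4}8+\frac{1-\alpha}{2r}\Big).
\end{equation}

(b) Here $f(X)=\frac12\|X-X^*\|^2+\text{const}$, so Assumption~\ref{as:1} holds. We have $b_i=S_iU^*$ and $K_iw=S_iw$, and the $S_i$ span $\mathbb S^p$. Since $\{SU^*:S\in\mathbb S^p\}=N$, Assumption~\ref{as:2}(a) holds. If a column of $w$ is nonzero, the same column of $Sw$ ranges over all of $\R^p$. Projecting onto $\{Y:U^{*T}Y=0\}\subset N$ leaves at least $p-r\ge9$ dimensions, which gives Assumption~\ref{as:2}(b). Now use \eqref{eq:iso} with $\alpha=1/8$.

\medskip
(c) Almost surely, the coefficients of the quadratic $f$ converge to those of $\frac12\|X-X^\natural\|^2+\frac12\sigma^2$. So the global minimizers of $g$ approach the orbit of a factor $U^\natural$ of $X^\natural$. For large $n$, $g$ is strongly convex on a fixed neighborhood of $U^\natural$ in the normal slice. The minimizers therefore form a single orbit, it has a representative converging to $U^\natural$, and Assumption~\ref{as:1} holds.

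The empirical covariances of $b_i$ and $K_i$ converge to their population values at $U^\natural$. In the population, $S_i=-\sigma\varepsilon_iG_i$ has covariance $\sigma^2I$ on $\mathbb S^p$. Also $K_iw$ is the sum of $S_iw$ and a term that depends only on $G_i$, and these two terms are uncorrelated. As in (b), the covariance of $b_i$ is positive definite on $N$, and the covariance of $P_NK_iw$ has rank at least $9$. Its ninth eigenvalue is bounded below over unit $w$, by compactness. So Assumption~\ref{as:2} holds for large $n$.

Equation \eqref{eq:lambda} depends only on the covariance of the $A_i$. Let $\lambda_\infty$ be its exponent for the population covariance, and take $\psi$ from Lemma~\ref{lem:psi}(b) for this equation. Identify all the tangent spaces with the skew matrices. The empirical generators applied to $\psi$ converge uniformly to the population one. Lemma~\ref{lem:psi}(a) then shows that the exponents converge to $\lambda_\infty$. If $\tau(X^\natural)=1$, its value is \eqref{eq:iso} with $\alpha=1$.

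For a general spectrum $\nu_1\ge\dots\ge\nu_r$, let $v=U^\natural\Omega$ have unit norm, so that $\|\Omega\|^2\ge1/\nu_1$. Put $B_i=U^{\natural T}S_iU^\natural$, whose covariance on $\mathbb S^r$ is at least $\sigma^2\nu_r^2I$. Expanding in the basis of Lemma~\ref{lem:alg} gives
\[
\|A_iv\|^2\ge\|B_i\Omega+\Omega B_i\|^2/(4\nu_1).
\]
A standard Gaussian $B\in\mathbb S^r$ has $\E\|B\Omega+\Omega B\|^2=r\|\Omega\|^2$. Hence $\E\|A_iv\|^2\ge r\sigma^2/(4\tau(X^\natural)^2)$. Finally, $\E\langle v,A_iv\rangle^2=\sigma^2\|vv^T\|^2\le\sigma^2$. The lower bound follows from \eqref{eq:khas} and Lemma~\ref{lem:psi}(a). \qed

\end{document}
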